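# When Is a Quantifier an Expectation? Unbiased Losses for First-Order Differentiable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable logics translate specifications into loss functions. In the Logic of Differentiable Logics (LDL), every quantified real variable comes with a data distribution, and quantifiers are presented as expectations and implemented by sampling. We ask which specifications have a sound and complete loss that really is the expectation of a statistic computed from samples of unknown data. The answer follows the quantifier hierarchy. On unbounded domains, such a loss exists exactly for the $\forall\exists$ specifications. The Gödel value itself is an expectation exactly for Boolean combinations of universal specifications, and finite variance is attainable exactly for universal ones. On bounded domains every specification has such a loss, at a price set by the smaller of the dimensions $d$ of its universal and existential variables. A loss comparable to the $\alpha$-th power of the violation can always be sampled without bias if and only if $\alpha>d$, and its gradient if and only if $\alpha>d+1$.

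## 1 Introduction

A *differentiable logic* (DL) turns a logical property of a neural network into a penalty that training can minimise [9, 16]. Training ordinarily sees a few samples at a time. This works for a loss such as cross-entropy because that loss is an expectation: its value on a batch is correct on average, and so is its gradient.

As an example of a logical property, take a network $f$ that accepts an applicant $x$ when $f(x)\ge 0$.

**Definition 1.1 (Recourse).** The network $f$ *offers $\epsilon$-recourse* if
$$\forall x.\ \exists y.\ \|x-y\|\le\epsilon\ \wedge\ f(y)\ge 0,$$
where $x$ and $y$ range over the support of the data distribution.

The restriction to the support matters, since the alternative $y$ must be a realistic applicant. The support is unknown and can only be sampled. A batch may contain $x$ and miss all its witnesses, so evaluating the formula on batches can penalise a correct network.

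The language LDL of Ślusarz, Komendantskaya, Daggitt, Stewart and Stark [22] is a natural setting for such properties. It allows nested quantifiers, attaches a distribution to each real variable, and interprets $\forall$ by a *minimised expected value*
$$\lim_{\gamma\to0}\int_{\|x-x_{\min}\|\le\gamma}p_X(x)\,g(x)\,dx .$$
Taken literally, this limit vanishes for locally bounded $g$. The proofs in [22] use it as the global minimum of $g$, and the implementation substitutes random sampling. Whether a global extremum can *be* an expectation is not asked there. That question divides into three problems.

The first problem is *to determine when the value of a quantified formula is the expectation of a sample statistic*.

For training, any non-negative loss with the right zeros might serve. The second problem is therefore *to determine which specifications have some sound and complete loss that is an expectation, and when its variance can be finite*.

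A loss with the right zeros may still be tiny on incorrect networks. The third problem is *to determine how strongly such a loss can penalise a small violation, and whether its gradient can also be sampled*.

In this paper we address all three. We allow any randomised procedure that stops after finitely many samples, including procedures that are not compositional or that return negative values. Section 3 fixes the language. Section 4 shows that the first two problems single out three classical fragments of first-order logic. Section 5 treats bounded domains, where it gives an exact formula for the first problem and sharp exponents for the third. All impossibility results hold already for distributions with densities, as assumed in [22].

## 2 Background

We use the maximum norm on $\mathbb R^n$ and the total variation distance between distributions. In the *unbounded regime*, all Borel probability distributions on $\mathbb R^n$ are admissible. In the *bounded regime*, only those on $[0,1]^n$ are.

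### 2.1 Estimators and Expectations

**Definition 2.1 (Estimator).** An *estimator* receives a random seed and independent samples $X_1,X_2,\dots$ from a distribution $\mu$. It halts at a stopping time $\tau$ and returns a measurable real function $h$ of the seed and $X_1,\dots,X_\tau$. The procedure does not depend on $\mu$. For every admissible $\mu$, we require $\tau<\infty$ almost surely and $\mathbb E_\mu|h|<\infty$.

We write $D_m=\{X_1,\dots,X_m\}$ and $D=\bigcup_mD_m$. Our constructions use the randomised truncation of McLeish [19] and Rhee and Glynn [21].

**Lemma 2.1 (Debiasing).** *Let $Y_0=0$, and let $Y_m$ be a measurable function of the seed and $X_1,\dots,X_m$. Suppose that $\sum_{m\ge1}|Y_m-Y_{m-1}|\le V$ for a constant $V$. Then there is an estimator with $\mathbb E\tau=2$, $\mathbb E|h|\le V$ and $\mathbb Eh=\mathbb E\lim_mY_m$.*

*Proof.* Draw $\tau$ independently with $\Pr(\tau\ge m)=2^{1-m}$, put
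$$h=\sum_{m\le\tau}2^{m-1}(Y_m-Y_{m-1}),\tag{1}$$
and apply Fubini's theorem. ∎

The lower bounds start from the fact that a halting procedure rarely notices a small contamination of its input. Jacob and Thiery [13] used this fact for non-negative estimators. We apply it to the positive and negative parts separately.

**Lemma 2.2 (Semicontinuity).**

1. *For every estimator $h$ and measurable $G:\mathbb R\to[0,\infty)$, the map $\mu\mapsto\mathbb E_\mu G(h)$ is lower semicontinuous.*
2. *Let $(g_\theta)_{\theta\in[0,1]}$ be a jointly measurable family of estimators such that $F(\mu)=\int_0^1\mathbb E_\mu|g_\theta|\,d\theta$ is always finite. Given $\mu$ and $\eta>0$, every $\nu$ sufficiently close to $\mu$ satisfies*
$$F(\nu)\ \ge\ F(\mu)+\int_0^1|\mathbb E_\nu g_\theta-\mathbb E_\mu g_\theta|\,d\theta-\eta .$$

For a countable set $J$, let $\Delta$ be the complete metric space of probability vectors in $\ell^1(J)$. Given distributions $(\kappa_j)_{j\in J}$, write $\mu_p=\sum_jp_j\kappa_j$ for $p\in\Delta$.

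**Lemma 2.3 (Category).** *Let $h$ be an estimator and $L(p)=\mathbb E_{\mu_p}h$.*

1. *The function $L$ is continuous at some fully supported $p$.*
2. *Suppose that for each $p$ there is $r>1$ with $\mathbb E_{\mu_p}|h|^r<\infty$. If $L(p)=c$ for all fully supported $p$, then $L(p)=c$ for some finitely supported $p$.*

Both lemmas are proved in Appendix A.

### 2.2 Preservation Theorems

A sentence is *universal* if it has the form $\forall\bar x.\psi$, and *$\forall\exists$* if it has the form $\forall\bar x.\exists\bar y.\psi$, with $\psi$ quantifier-free. We need two classical facts about sentences in a finite relational vocabulary [7, §§3.1–3.2].

**(P1)** (Chang, Łoś and Suszko.) A sentence fails to be equivalent to a $\forall\exists$ sentence if and only if it has a chain $A_1\subseteq A_2\subseteq\cdots$ of countable models whose union is not a model.

**(P2)** If a sentence and its negation are both equivalent to $\forall\exists$ sentences, then it is equivalent to a Boolean combination of universal sentences.

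Fact (P1) is usually stated for arbitrary chains. For the countable form, code the chain as one structure, take a countable elementary substructure, and pass to a cofinal sequence.

## 3 Syntax and Semantics of Specifications

### 3.1 Syntax

A *specification* is a closed formula of the grammar
$$e::=\top\mid\bot\mid P(x_1,\dots,x_r)\mid e\wedge e\mid e\vee e\mid\forall x.\,e\mid\exists x.\,e ,$$
where $r\ge1$ and bound variables have distinct names. The atom $P(\bar x)$ stands for an LDL comparison $f_P(\bar x)\le0$. As in DL2 [9], negations are pushed into comparisons, which we take to be non-strict. For example, robustness has the form $\forall x.\,P(x)\vee P'(x)$, and recourse has the form $\forall x.\exists y.\,P(x,y)\wedge P'(y)$.

Logical equivalence will mean classical equivalence with the symbols $P$ uninterpreted.

### 3.2 Semantics of Expressions and Quantifiers

Let $S$ be a non-empty set with atom values $a_P:S^r\to[0,1]$. The *violation* $v_e(S)$, or simply $v(S)$, is obtained by reading
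$$\top,\ \bot,\ \wedge,\ \vee,\ \forall,\ \exists\qquad\text{as}\qquad 0,\ 1,\ \max,\ \min,\ \sup\nolimits_S,\ \inf\nolimits_S .$$
A classical structure is the case of values in $\{0,1\}$, with $0$ meaning true.

A *network context* $N$ chooses a dimension $n$ and Lipschitz functions $f_P:(\mathbb R^n)^r\to\mathbb R$. It gives every non-empty $S\subseteq\mathbb R^n$ the atom values $a_P=\min(1,\max(f_P,0))$. We put
$$v(\mu)=v(\operatorname{supp}\mu).$$
Thus $1-v(\mu)$ is the Gödel value of the specification, with quantifiers read as global extrema over the support. A different squashing function, such as $\tanh$, can be absorbed into $f_P$.

On a compact support the extrema are attained, so $v(\mu)=0$ means that $e$ is true there. In general it means that $e$ is true up to every positive tolerance.

Our variables share one distribution. LDL's separate distributions are recovered by taking their product and letting each variable read only its own block of coordinates.

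For $0<t<1$, let $S^{<t}$ be the classical structure on $S$ in which $P(\bar x)$ holds when $a_P(\bar x)<t$.

**Lemma 3.1 (Properties of the violation).**

1. *Let $S,T$ carry atom values $a_P,a'_P$, and let $R\subseteq S\times T$ project onto both factors. If $|a_P(\bar s)-a'_P(\bar t)|\le\eta$ for all coordinatewise related tuples, then $|v(S)-v(T)|\le\eta$.*
2. *If $v(S)<t$, then $S^{<t}\models e$. If $S^{<t}\models e$, then $v(S)\le t$. Hence $v(S)=\int_0^1\mathbf 1[S^{<t}\not\models e]\,dt$.*
3. *Almost surely $v(D)=v(\mu)$. In the bounded regime, also $v(D_m)\to v(\mu)$ almost surely.*

*Proof.* See Appendix A. ∎

**Definition 3.1 (Faithful estimator).** An estimator $h$ is *faithful* for $(e,N)$ if, for every admissible $\mu$,
$$\mathbb E_\mu h\ge0\qquad\text{and}\qquad \mathbb E_\mu h=0\iff v(\mu)=0 .$$

The two implications express soundness and completeness with respect to satisfaction. The estimator may depend arbitrarily on $e$ and $N$. Only the distribution is hidden from it.

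### 3.3 Structures as Networks

Let $A$ be a classical structure whose domain is a subset of $\mathbb N$. Represent $a\in A$ by the interval $I_a=[2a,2a+1]$, and let $\kappa_a$ be uniform on $I_a$. The *encoding* of $A$ is the context
$$b_P(\bar x)=\min\Big(1,\ \operatorname{dist}\big(\bar x,\textstyle\bigcup_{\bar a\in P^A}I_{a_1}\times\dots\times I_{a_r}\big)\Big),$$
where the distance to the empty set is infinite. By Lemma 3.1(1),
$$v(\mu_p)=\begin{cases}0&\text{if the substructure on }\operatorname{supp}p\text{ satisfies }e,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$
If $A$ is finite, then $b_P$ is built from finitely many affine maps by $\min$ and $\max$, so it is a ReLU network. In that case we can rescale the intervals into $[0,1]$.

## 4 Using Moments to Classify Specifications

### 4.1 Finite variance requires a universal specification

Let $e^\forall$ be obtained from $e$ by replacing every atom that contains an existential variable with $\top$, and then erasing the existential quantifiers. Clearly $e$ implies $e^\forall$.

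**Theorem 4.1 (Finite variance).** *Let $e$ have at most $k$ universal quantifiers, where $k\ge1$. In the bounded (respectively, unbounded) regime, the following are equivalent.*

1. *For every $N$ there is a faithful estimator that has, under each $\mu$, a finite moment of some order $r>1$.*
2. *The sentences $e$ and $e^\forall$ agree on all finite (respectively, all) structures.*
3. *The sentence $e$ agrees with some universal sentence on those structures.*
4. *For every $N$, the batch value $v(D_k)$ is faithful.*

*In the bounded regime, any failure of (1) is witnessed by a single ReLU context.*

*Proof.* See Appendix B.1. ∎

So a specification either has a $[0,1]$-valued faithful estimator of fixed batch size, or it has a network for which no moment above the first can be guaranteed. Robustness falls on the first side, and recourse on the second.

The plain batch value is also optimal in its batch size.

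**Proposition 4.2 (Optimal batch size).** *Fix $e$, a regime and any $k\ge1$. If for every $N$ some estimator with $\tau=k$ is faithful, then $v(D_k)$ is faithful for every $N$.*

Even for universal specifications, finite variance is lost if we insist on the Gödel value itself.

**Proposition 4.3 (Moments of the Gödel value).** *Suppose that $e$ is satisfiable and not valid. There is a ReLU context on $[0,1]$ with the following property. If $\mathbb E_\mu h=v(\mu)$ for all $\mu$, then for some $\mu$ we have $\mathbb E_\mu|h|^r=\infty$ for every $r>1$.*

Both propositions are proved in Appendix B.2.

### 4.2 Finite means reach exactly the ∀∃ specifications

**Theorem 4.4 (Finite mean).** *In the unbounded regime, $e$ has a faithful estimator for every $N$ if and only if it is equivalent to a $\forall\exists$ sentence. In that case one can achieve $\mathbb E\tau=2$ and $\mathbb E|h|\le2$.*

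**Theorem 4.5 (Quantifiers as expectations).** *In the unbounded regime, the following are equivalent.*

1. *For every $N$ there is an estimator with $\mathbb E_\mu h=v(\mu)$ for all $\mu$.*
2. *The sentence $e$ is equivalent to a Boolean combination of universal sentences.*

*For a combination of $q$ universal sentences, one can achieve $\mathbb E\tau=2$ and $\mathbb E|h|\le q+1$.*

Both theorems are proved in Appendix B.3.

**Example 4.1 (The classes are distinct).** The Gödel value of $\exists x.P(x)$ is always an expectation, although this specification fails the conditions of Theorem 4.1.

The specification $\exists x.\forall y.P(x,y)$ has, for some network, no faithful estimator at all. Indeed, every finite initial segment of $\mathbb N$ has a largest element and their union does not, so (P1) applies.

The same chain shows that the negation of $\forall x.\exists y.P(x,y)$ is not equivalent to a $\forall\exists$ sentence. Thus $\forall x.\exists y.P(x,y)$ always has a faithful estimator, but its Gödel value need not be an expectation.

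## 5 Losses on Bounded Domains

Throughout this section we work in the bounded regime.

### 5.1 The exact cost of sampling the Gödel value

Fix both $e$ and $N$. Define the *chain variation*
$$V=\sup\Big\{v(S_1)+\sum_{i<m}|v(S_{i+1})-v(S_i)|\Big\},$$
where the supremum is over all chains $S_1\subseteq\dots\subseteq S_m$ of non-empty finite subsets of $[0,1]^n$.

**Theorem 5.1 (Optimal first moment).** *Every estimator with mean $v$ satisfies $\sup_\mu\mathbb E_\mu|h|\ge V$. If $V<\infty$, the estimator (1) with $Y_m=v(D_m)$ has mean $v$ and attains this bound.*

*Proof.* Take a chain, and let $\mu_1$ be uniform on $S_1$. Then $\mathbb E_{\mu_1}|h|\ge v(S_1)$. Obtain $\mu_{i+1}$ by mixing into $\mu_i$ a sufficiently small amount of the uniform distribution on $S_{i+1}$. Lemma 2.2(2), applied to a constant family, gives
$$\mathbb E_{\mu_{i+1}}|h|\ge\mathbb E_{\mu_i}|h|+|v(S_{i+1})-v(S_i)|-\eta .$$
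Sum these inequalities and let $\eta\to0$. To use only densities, replace each $S_i$ by a small neighbourhood and apply Lemma 3.1(1). The second claim follows from Lemmas 2.1 and 3.1(3). ∎

### 5.2 Every specification has an unbiased loss and gradient

We now let the context depend on weights $\theta\in\mathbb R^w$, with each $f_P$ jointly Lipschitz in $(\theta,\bar x)$. Write $v_\theta$ for the violation.

A variable $x$ has *dimension at most $d$* if the atoms of $e$ depend on $x$ only through a fixed set $C_x$ of at most $d$ coordinates.

**Definition 5.1 (Order of a loss).** A loss $L_\theta(\mu)$ has *order* $\alpha>0$ if there are constants $c,C>0$ such that
$$c\,v_\theta(\mu)^\alpha\le L_\theta(\mu)\le C\,v_\theta(\mu)^\alpha\qquad\text{for all }\theta,\mu .$$

Such a loss is sound and complete. A smaller order means a stronger penalty for small violations.

**Theorem 5.2 (Unbiased losses and gradients).** *Suppose that all universal variables of $e$, or all its existential variables, have dimension at most $d$.*

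1. *If $\alpha>d$, there are estimators $h_\theta$ whose mean $L_\theta(\mu)$ has order $\alpha$. They satisfy $\mathbb E\tau=2$ and $\sup_{\theta,\mu}\mathbb E_\mu|h_\theta|<\infty$.*
2. *If $\alpha>d+1$, then in addition $h_\theta$ and $L_\theta(\mu)$ are continuously differentiable in $\theta$, and*
$$\mathbb E_\mu\nabla_\theta h_\theta=\nabla_\theta L_\theta(\mu),\qquad\sup_{\theta,\mu}\mathbb E_\mu\|\nabla_\theta h_\theta\|<\infty .$$

*Proof.* See Appendix C.1. ∎

Taking $d=n$ covers every specification. The exponents do not depend on the number of alternations, and only one kind of variable needs to be small. For example, "for every image there is a rotation angle such that …" has $d=1$ at any image size.

The reason is that we test the violation at each scale $2^{-k}$ on a rounded copy of the sample. As samples arrive, the changes of verdict alternate in direction. Every second change therefore requires a new grid cell for one of the low-dimensional variables.

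### 5.3 Both exponents are sharp

**Theorem 5.3 (Sharpness).** *Let $d\ge1$ and $e=\forall x.\exists y.P(x,y)$, where $x$ and $y$ have separate distributions on $[0,1]^d$.*

1. *For $f_P(x,y)=\|x-y\|$, no estimator has a mean of order $\alpha\le d$.*
2. *There is a Lipschitz context with one weight $\theta$ such that no loss of order $\alpha\le d+1$ has an integrable unbiased derivative. Precisely, let $L_\theta(\mu)$ have such an order and be absolutely continuous in $\theta\in[0,1]$. Then no jointly measurable family of estimators $g_\theta$ satisfies, for every $\mu$,*
$$\int_0^1\mathbb E_\mu|g_\theta|\,d\theta<\infty\qquad\text{and}\qquad\mathbb E_\mu g_\theta=\partial_\theta L_\theta(\mu)\ \text{ for almost every }\theta .$$

*Proof.* See Appendix C.2. ∎

No bound uniform in $\mu$ is assumed here, and the expected sample size may be infinite. The case $d=\alpha=1$ shows that the value of the LDL formula $\forall x.\exists y.\ x==y$ on $[0,1]$ is not an expectation.

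Table 1 collects the results.

| Requirement on the estimator | Bounded regime | Unbounded regime |
|---|---|---|
| Faithful, finite variance | universal over finite structures | universal |
| Mean equal to the violation | bounded first moment iff $V<\infty$ * | Boolean combinations of universal sentences |
| Faithful, finite mean | all specifications | $\forall\exists$ |
| Mean of order $\alpha$ | guaranteed iff $\alpha>d$ | – |
| Unbiased gradient of a loss of order $\alpha$ | guaranteed iff $\alpha>d+1$ | – |

**Table 1.** What can be sampled without bias. The starred entry concerns a fixed network, and the others concern all networks.

## 6 Conclusions, Related and Future Work

**Conclusions.** The idea of [22] that quantifiers should be expectations can be realised exactly, for all networks and distributions, for Boolean combinations of universal sentences and for no other specifications. Changing the loss extends the range to $\forall\exists$ sentences, and to all specifications on bounded domains. The cost is the loss of finite variance and, on bounded domains, an exponent determined by dimension.

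The impossibility results rely on the support being unknown. They do not apply to quantification over a known box, whose extrema could be approximated without data. The positive results concern existence and moments, and we make no claim about training efficiency.

**Quantifiers in differentiable logics.** DL2 handles universal quantification by adversarial search [9], and Logic Tensor Networks aggregate over finite data [2]. Van Krieken et al. [16] observe that sampling quantifiers loses soundness. Our results determine when any scheme can recover it in expectation. Capucci [5] studies power means as quantifiers. The recent formalisation of Affeldt et al. [1] and the adequacy theorem of Capucci et al. [6] concern quantifier-free languages.

**Unbiased estimation.** With a fixed sample size, only polynomial functionals of the distribution can be estimated without bias [4, 11]. This fact underlies Proposition 4.2. For random sample sizes there are general sufficient conditions [19, 21], a continuity obstruction for Bernoulli trials [3], and obstructions for non-negative estimators [13]. Liu and Brown [17] prove non-existence results in singular problems. We know of no earlier classification by logical form, and no earlier version of the thresholds in Section 5.

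**Learning in the limit.** Formal learning theory connects convergence to the truth with quantifier prefixes and the Borel hierarchy [15, 20]. There are statistical versions of the topological criteria [8, 10]. The necessity half of Theorem 4.4 is an analogue of those results. Convergence alone does not explain Section 5: on bounded domains $v(D_m)$ always converges to the right value, yet its bias may be impossible to remove.

**Other techniques.** Using alternations to measure differences of semicontinuous functions goes back to work on Baire class one [12, 14], and Theorem 5.1 follows that idea. The formula $e^\forall$ uses the device of instantiating quantifiers at a dominating element, known from positive equality-free logic [18].

**Future work.** Section 4 treats distinct predicate symbols as independent. Its positive results apply to every concrete network, but particular networks can admit better estimators. It would be useful to have a finite-variance criterion for a given ReLU context, and to know whether finiteness of its chain variation is decidable.

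## A Proofs of the Auxiliary Lemmas

**Proof of Lemma 2.2.** (1) The quantity $\min(G(h),m)\,\mathbf 1[\tau\le m]$ is a bounded function of the seed and the first $m$ samples. Its expectation is therefore continuous in $\mu$. These expectations increase to $\mathbb E_\mu G(h)$.

(2) Let $g_\theta^\pm$ be the positive and negative parts of $g_\theta$. Put
$$u_\theta=\mathbb E_\nu g_\theta^+-\mathbb E_\mu g_\theta^+,\qquad u'_\theta=\mathbb E_\nu g_\theta^--\mathbb E_\mu g_\theta^-.$$
Since $u+u'=|u-u'|+2\min(u,u')$, we have
$$F(\nu)-F(\mu)=\int_0^1|\mathbb E_\nu g_\theta-\mathbb E_\mu g_\theta|\,d\theta+2\int_0^1\min(u_\theta,u'_\theta)\,d\theta .$$
The last integrand is at least $-\mathbb E_\mu|g_\theta|$. By (1), its lower limit as $\nu\to\mu$ is non-negative. Fatou's lemma completes the proof. ∎

**Proof of Lemma 2.3.** The map $p\mapsto\mu_p$ is continuous. The fully supported vectors form a dense $G_\delta$ in $\Delta$, and the finitely supported vectors are dense.

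(1) By Lemma 2.2, $L$ is a difference of two finite lower semicontinuous functions. On a complete metric space, each such function is continuous at all points of a dense $G_\delta$. By Baire's theorem, the three dense $G_\delta$ sets intersect.

(2) The sets $\{p:\mathbb E_{\mu_p}|h|^{1+1/m}\le m\}$ are closed and cover $\Delta$. By Baire's theorem, one of them contains a non-empty open set $U$.

Let $h_K$ be $h$ clipped to $[-K,K]$. Applying Lemma 2.2(1) to both $K+h_K$ and $K-h_K$ shows that $\mathbb E_{\mu_p}h_K$ is continuous in $p$. On $U$ it differs from $L(p)$ by at most $mK^{-1/m}$, so $L$ is continuous on $U$. Hence $L=c$ throughout $U$, and $U$ contains a finitely supported vector. ∎

**Proof of Lemma 3.1.** We prove (1) and (2) by induction on formulas with assignments to their free variables. In (1), the two assignments are related by $R$.

*Base case.* For atoms and constants, both claims follow from the definitions.

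*Inductive case 1: connectives.* The operations $\max$ and $\min$ are 1-Lipschitz, which gives (1). A maximum is below a threshold exactly when both arguments are, and a minimum exactly when at least one is. This gives (2).

*Inductive case 2: quantifiers.* Each element of either set is related to an element of the other. The suprema therefore differ by at most $\eta$, and so do the infima. For (2), a supremum below $t$ puts every instance below $t$, and an infimum below $t$ puts some instance below $t$. Conversely, if all instances are at most $t$, so is the supremum. If some instance is at most $t$, so is the infimum.

For (3), almost surely $D$ is a dense subset of $\operatorname{supp}\mu$. Apply (1), relating points at distance at most $\rho$, and let $\rho\to0$. In the bounded regime the support is compact, so $D_m$ is $\rho$-dense in it for all large $m$. The same argument then applies to $D_m$. ∎

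## B Proofs of the Classification

### B.1 Proof of Theorem 4.1

The implications (4) ⇒ (1) and (2) ⇒ (3) are immediate.

**(3) ⇒ (2).** Let $A\models e^\forall$. Adjoin an element $z$ and make every atom containing $z$ true. By positivity, the extension still satisfies $e^\forall$. Choosing $z$ for every existential variable shows that it satisfies $e$. Universal sentences pass to substructures, so $A\models e$.

**(2) ⇒ (4).** By Lemma 3.1(2), $v_e$ and $v_{e^\forall}$ agree on all finite (respectively, all) sets. By Lemma 3.1(3), they agree on admissible supports in both regimes. Moving the quantifiers of $e^\forall$ to the front gives
$$v_{e^\forall}(S)=\sup_{\bar x\in S^k}g(\bar x)$$
for a continuous $g\ge0$.

If $v(\mu)=0$, then $v(D_k)=0$ almost surely. Otherwise $g$ is positive on an open set of positive $\mu^{\otimes k}$-measure, and $\mathbb Ev(D_k)\ge\mathbb Eg(X_1,\dots,X_k)>0$.

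**(1) ⇒ (2).** Suppose that (2) fails. Then there is a finite (respectively, countable) structure $A$ satisfying $e^\forall\wedge\neg e$. Take its encoding $b_P$. Let $\sigma(x)$ be the distance from $x$ to $\{2a:a\in A\}$, and define
$$f_P(x_1,\dots,x_r)=\min\big(b_P(\bar x),\sigma(x_1),\dots,\sigma(x_r)\big).$$
For finite $A$ this is a ReLU context, and it can be rescaled into $[0,1]$.

For $j\ge1$, choose a distribution $\kappa_j$ with a density and with support $\bigcup_{a\in A}[2a+2^{-j},2a+1]$. Consider the mixtures $\mu_p$ of these distributions.

*Case 1: $p$ is finitely supported.* Let $j$ be the largest index in its support. On $S=\operatorname{supp}\mu_p$, an atom has value $0$ if it is true in $A$, and value at least $2^{-j}$ otherwise. For $t=2^{-j}$, the structure $S^{<t}$ is thus obtained from $A$ by duplicating elements. By Lemma 3.1(1), it does not satisfy $e$. Hence $v(\mu_p)\ge2^{-j}>0$.

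*Case 2: $p$ is fully supported.* Now $S=\operatorname{supp}\mu_p=\bigcup_aI_a$ contains a point $z$ with $\sigma(z)=0$. Every atom containing $z$ has value $0$. Choosing $z$ for all existential variables gives $v_e(S)\le v_{e^\forall}(S)$. The latter value is $0$, because $f_P\le b_P$ and $A\models e^\forall$.

A faithful estimator therefore has mean zero at every fully supported $p$, and at no finitely supported $p$. By Lemma 2.3(2), it cannot have the moments required in (1). ∎

### B.2 Proofs of Propositions 4.2 and 4.3

**Proof of Proposition 4.2.** Encode a finite (respectively, countable) structure $A$, and take a faithful estimator with $\tau=k$. Conditioning on the intervals containing the samples gives an absolutely convergent expansion
$$L(p)=\sum_{\bar a\in A^k}H(\bar a)\,p_{a_1}\cdots p_{a_k},$$
where we may take $H$ symmetric.

We claim that a substructure $B$ satisfies $e$ exactly when $H$ vanishes on $B^k$. If $H$ vanishes there, then $B\models e$ by (2) and faithfulness. Conversely, let $B\models e$. Then $L(p)=0$ whenever $\operatorname{supp}p=B$. Since $L$ is polynomial along segments, it also vanishes whenever $\operatorname{supp}p\subseteq B$. A homogeneous polynomial that vanishes on a finite probability simplex is zero. This proves the claim.

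Consequently, $A\models e$ exactly when all its substructures of size at most $k$ satisfy $e$. By Lemma 3.1(2), every finite (respectively, countable) $S$ satisfies
$$v(S)=\sup\{v(T):T\subseteq S,\ 1\le|T|\le k\}.$$
By Lemma 3.1(3), $v(\mu)$ is almost surely the supremum of $v(\{X_i:i\in I\})$ over the $k$-element index sets $I$. These countably many random variables all have the law of $v(D_k)$. Hence $v(\mu)=0$ exactly when $\mathbb Ev(D_k)=0$. ∎

**Proof of Proposition 4.3.** Take $f_P(\bar x)=\max_ix_i$ for every $P$. Let $S=[s,1-s]$ with $0\le s<1/2$.

For $t\le s$, all atoms of $S^{<t}$ are false. Since $e$ is positive and not valid, it is false there. For $t>1-s$, all atoms are true, and so is the satisfiable positive sentence $e$. For $s<t\le1-s$, the structure $S^{<t}$ arises by duplicating the elements of one fixed two-element structure.

It follows that either $v(S)=s$ for all $s$, or $v(S)=1-s$ for all $s$. Let $\kappa_j$ be uniform on $[2^{-j-1},1-2^{-j-1}]$ for $j\ge1$. Then $v(\mu_p)$ is constant on the fully supported vectors, and no finitely supported vector attains that constant. Lemma 2.3(2) gives the result. ∎

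### B.3 Proofs of Theorems 4.4 and 4.5

We begin with a lemma that serves both lower bounds.

**Lemma B.1.** *Let $\chi$ be a first-order sentence. Suppose that for the encoding of every countable structure $A$, some estimator has mean $L(p)=0$ exactly when the substructure on $\operatorname{supp}p$ satisfies $\chi$. Then $\chi$ is equivalent to a $\forall\exists$ sentence.*

*Proof.* Let $A$ be the union of a chain $A_1\subseteq A_2\subseteq\cdots$ of countable models of $\chi$. The vectors whose support equals some $A_i$ are dense in $\Delta$, and $L$ vanishes on them. By Lemma 2.3(1), $L$ is continuous at some fully supported vector, so it vanishes there too. Hence $A\models\chi$, and (P1) applies. ∎

**Proof of Theorem 4.4.** Necessity follows from (2) and Lemma B.1.

For sufficiency, let $e$ be equivalent to $\forall x_1\dots\forall x_k.\exists\bar y.\psi$, with $k\ge1$. Use the seed to draw $t$ uniformly from $(0,1)$. Put $Y_m=1$ for $1\le m<k$. For $m\ge k$, let $Y_m$ be the indicator that some $\bar x\in(D_k)^k$ has no witness $\bar y$ in $D_m^{<t}$.

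Since $\psi$ is quantifier-free, a witness remains a witness as $m$ grows. Thus $(Y_m)_{m\ge1}$ is non-increasing. Lemma 2.1, with $V=2$, gives an estimator with mean
$$L(\mu)=\Pr\big(\text{some }\bar x\in(D_k)^k\text{ has no witness in }D^{<t}\big).$$

If $v(\mu)=0$, then $D^{<t}\models e$ almost surely by Lemma 3.1, so $L(\mu)=0$.

If $v(\mu)>0$, then $D^{<t}\not\models e$ with probability $v(\mu)$. On that event, there is a $k$-element index set $I$ such that $\{X_i:i\in I\}$ contains the entries of a tuple with no witness. There are countably many sets $I$. By exchangeability, the event for each of them has probability $L(\mu)$. Hence $L(\mu)>0$. ∎

**Proof of Theorem 4.5.** Assume (1). By equation (2), Lemma B.1 applies to $e$ using $h$, and to $\neg e$ using $1-h$. Now apply (P2).

Conversely, let $e$ be equivalent to a Boolean combination of $q$ universal sentences, and fix $t$. Along the chain $D_m^{<t}$, each of these sentences changes truth value at most once. Its eventual value is its value in $D^{<t}$.

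Hence $\mathbf 1[D_m^{<t}\not\models e]$ changes at most $q$ times and converges to $\mathbf 1[D^{<t}\not\models e]$. Integrate over $t$ using Lemma 3.1(2). The sequence $Y_m=v(D_m)$, started at $Y_0=0$, has variation at most $q+1$ and converges to $v(D)$. Lemmas 2.1 and 3.1(3) complete the proof. ∎

## C Proofs of the Dimension Thresholds

### C.1 Proof of Theorem 5.2

**Step 1: the loss.** Let the integer $\Lambda\ge1$ bound all the joint Lipschitz constants. For $k\ge0$, put $M_k=\Lambda2^{k+2}$, and let $\pi_k$ round each coordinate down to a multiple of $1/M_k$.

Fix a smooth probability density $\rho$ supported in $[-1,1]^w$, and put $\rho_k(u)=M_k^w\rho(M_ku)$. For non-empty $S\subseteq[0,1]^n$, define
$$T_k(\theta',S)=\mathbf 1\big[v_{\theta'}(\pi_kS)>2^{-k-1}\big],$$
$$W_\theta(S)=\sum_{k\ge0}2^{-k\alpha}\int\rho_k(\theta-\theta')\,T_k(\theta',S)\,d\theta' .$$
Set both functions to zero on $D_0=\emptyset$.

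If $\|\theta-\theta'\|\le1/M_k$, Lemma 3.1(1) gives
$$|v_{\theta'}(\pi_kS)-v_\theta(S)|\le2^{-k-2}.$$
So the $k$-th integral is $0$ when $v_\theta(S)\le2^{-k-2}$, and it is $1$ when $v_\theta(S)\ge2^{-k}$. It follows that
$$2^{-\alpha}\,v_\theta(S)^\alpha\le W_\theta(S)\le\frac{4^\alpha}{1-2^{-\alpha}}\,v_\theta(S)^\alpha .$$
By Lemma 3.1(3), the loss $L_\theta(\mu)=\mathbb E_\mu W_\theta(D)$ has order $\alpha$.

**Step 2: counting changes.** Fix $k$ and $\theta'$, and let $q$ be the number of variables of $e$. We can compute $v_{\theta'}(\pi_kD_m)$ by letting each variable $x$ range over the projection of $\pi_kD_m$ to $C_x$. The result is non-decreasing in the ranges of the universal variables and non-increasing in those of the existential variables.

After the first sample, a change of $T_k(\theta',D_m)$ from $0$ to $1$ therefore requires some universal range to grow. A change from $1$ to $0$ requires some existential range to grow. By hypothesis, one of these two kinds of growth happens at most $q(M_k+1)^d$ times. The two kinds of change alternate, so
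$$\sum_{m\ge1}\big|T_k(\theta',D_m)-T_k(\theta',D_{m-1})\big|\ \le\ B_k:=2q(M_k+1)^d+2=O(2^{kd}).\tag{3}$$

**Step 3: the estimator.** For $\alpha>d$, inequality (3) gives
$$\sum_{m\ge1}|W_\theta(D_m)-W_\theta(D_{m-1})|\le\sum_{k\ge0}2^{-k\alpha}B_k<\infty .$$
For each $k$, the finite sets $\pi_kD_m$ eventually equal $\pi_kD$. By dominated convergence, $W_\theta(D_m)\to W_\theta(D)$. Formula (1), with $Y_m=W_\theta(D_m)$, now proves part (1).

**Step 4: the gradient.** Let $\alpha>d+1$, and put $K=\int\|\nabla\rho\|$. Then $\int\|\nabla\rho_k\|=KM_k$. The series defining $W_\theta(S)$ can therefore be differentiated term by term, with uniform convergence. Its gradient is continuous in $\theta$ and bounded uniformly in $\theta$ and $S$.

Consequently $h_\theta$ and $L_\theta(\mu)$ are continuously differentiable, and $\nabla L_\theta(\mu)=\mathbb E_\mu\nabla W_\theta(D)$. As in Step 3, $\nabla W_\theta(D_m)\to\nabla W_\theta(D)$. Inequality (3) gives
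$$\sum_{m\ge1}\|\nabla W_\theta(D_m)-\nabla W_\theta(D_{m-1})\|\le K\sum_{k\ge0}2^{-k\alpha}M_kB_k<\infty .$$
Finally, $\nabla h_\theta$ is formula (1) applied to $Y_m=\nabla W_\theta(D_m)$. Lemma 2.1, used in each coordinate, proves part (2). ∎

### C.2 Proof of Theorem 5.3

For distributions $\mu,\nu$ on $[0,1]^d$, write
$$H(\mu,\nu)=\max_{x\in\operatorname{supp}\mu}\operatorname{dist}(x,\operatorname{supp}\nu)\in[0,1].$$
Both parts follow from one lemma.

**Lemma C.1.** *There is no jointly measurable family of estimators $(g_\theta)_{\theta\in[0,1]}$ and constant $c>0$ such that, for all $\mu,\nu$ with densities:*

1. *$F(\mu,\nu)=\int_0^1\mathbb E_{\mu\otimes\nu}|g_\theta|\,d\theta$ is finite;*
2. *$\int_0^1|\mathbb E_{\mu\otimes\nu}\,g_\theta|\,d\theta$ is at least $cH(\mu,\nu)^d$, and is zero when $H(\mu,\nu)=0$.*

*Proof.* We first construct a sequence of small boxes that cover the cube slowly. Put $r_j=2^{-j-3}$ and
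$$K_j=\{u\in[0,1]^d:\|u-z_j\|\le r_j\}.$$
Here $z_1\in[0,1]^d$ is arbitrary. For $j\ge2$, let $z_j$ be a point of the cube farthest from $K_1\cup\dots\cup K_{j-1}$, and let $\delta_j$ be its distance from that union.

The balls with centres $z_i$ and radii $r_i+\delta_j$, for $i<j$, cover the cube. Comparing volumes gives
$$1\le\sum_{i<j}(2r_i+2\delta_j)^d\le\sum_{i<j}\big((4r_i)^d+(4\delta_j)^d\big)\le\tfrac12+j(4\delta_j)^d .$$
Hence $\sum_j\delta_j^d=\infty$.

Let $\kappa_j$ be uniform on $K_j$, and suppose that the family exists. By Lemma 2.2(1) and Fatou's lemma, $F(p,q)=F(\mu_p,\mu_q)$ is lower semicontinuous on $\Delta\times\Delta$. Since it is finite, Baire's theorem makes it bounded on some non-empty open set $U$. By density, $U$ contains a pair $(p,q)$ whose two supports both equal $\{1,\dots,j-1\}$ for some $j\ge2$.

At this pair $H=0$, so the mean of $g_\theta$ vanishes for almost every $\theta$. Obtain $p'$ by mixing into $p$ a small positive mass at $j$. Then $H(\mu_{p'},\mu_q)\ge\delta_j$, however small that mass is. By Lemma 2.2(2), we can choose the mass so that $(p',q)\in U$ and
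$$F(p',q)\ge F(p,q)+c\,\delta_j^d-2^{-j}.$$
Next obtain $q'$ from $q$ in the same way, with a mass so small that $(p',q')\in U$ and
$$F(p',q')\ge F(p',q)-2^{-j}.$$

Both supports now equal $\{1,\dots,j\}$, so the construction can be repeated. The series $\sum_j(c\,\delta_j^d-2^{1-j})$ diverges to infinity. Thus $F$ is unbounded on $U$, a contradiction. ∎

**Proof of Theorem 5.3(1).** Here $v=H$. A mean of order $\alpha\le d$ vanishes when $H=0$ and is at least $cH^\alpha\ge cH^d$. This contradicts Lemma C.1 for a constant family. ∎

**Proof of Theorem 5.3(2).** We use a comparison that oscillates in $\theta$ at every scale. Put $\phi_\theta(0)=0$ and
$$\phi_\theta(2^{-k})=\operatorname{dist}(\theta,2^{-k}\mathbb Z)\qquad(k\ge0).$$
Extend $\phi_\theta$ affinely between consecutive nodes, and make it constant on $[1,\infty)$. We have
$$0\le\operatorname{dist}(\theta,2^{-k}\mathbb Z)-\operatorname{dist}(\theta,2^{-k-1}\mathbb Z)\le2^{-k-1}.$$
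So $\phi_\theta(r)$ is non-decreasing and 1-Lipschitz in $r$. It is also 1-Lipschitz in $\theta$, with values in $[0,1/2]$. Define
$$f_P(\theta,x,y)=\phi_\theta(\|x-y\|).$$
By monotonicity, $v_\theta=\phi_\theta(H)$.

Let $L_\theta$ be absolutely continuous and of order $\alpha\le d+1$. If $H=0$, then $L_\theta=0$ for every $\theta$, so its derivative vanishes.

Otherwise, choose $k\ge0$ with $2^{-k-1}<H\le2^{-k}$. At each $\theta\in2^{-k}\mathbb Z$ we have $v_\theta=0$. At each $\theta\in2^{-k}(\mathbb Z+\frac14)$ we have $v_\theta\ge\phi_\theta(2^{-k-1})=2^{-k-2}$. Thus $L_\theta$ rises from $0$ to at least $c\,2^{-(k+2)\alpha}$ on each of $2^k$ disjoint subintervals of $[0,1]$. Therefore
$$\int_0^1|\partial_\theta L_\theta|\,d\theta\ \ge\ c\,4^{-\alpha}\,2^{-k(\alpha-1)}\ \ge\ c\,4^{-\alpha}\,2^{-kd}\ \ge\ c\,4^{-\alpha}H^d .$$
A family $g_\theta$ as in the theorem would satisfy both conditions of Lemma C.1, which is impossible. ∎
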